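# Exact tempering and Markov rigidity of the Poincaré and hyperboloid distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The hyperboloid distributions play the role of normal distributions for data in the hyperbolic space of dimension $d\ge2$. For $d=2$ they are equivalent to the Poincaré distributions. In this paper, we ask whether the concentration of such a distribution can be changed by processing observations without knowing its parameter. In the first part, we prove that a nontrivial change of concentration can be simulated exactly from $n$ observations if and only if it is the multiplication by a constant $\beta\le n$ and $n\ge\min(d,3)$. In the second part, we show that the corresponding data processing inequalities hold for all $f$-divergences if and only if $\beta\le n$ and $n\ge\min(d,3)-1$. Thus, for lowering the concentration, the $f$-divergences underestimate the required sample size by exactly one in every dimension. Finally, we prove that a Markov kernel which sends hyperboloid distributions to hyperboloid distributions either ignores its input or is an isometry.

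## 1 Introduction

### 1.1 Changing the concentration of hyperbolic data

Let $d\ge2$ and $[x,y]=x_0y_0-\sum_{i=1}^dx_iy_i$. Write $\Theta_d=\{\theta:[\theta,\theta]>0,\ \theta_0>0\}$, $|\theta|=[\theta,\theta]^{1/2}$ and $\mathbb L^d=\{x\in\Theta_d:|x|=1\}$. The hyperboloid distribution [7] with parameter $\theta\in\Theta_d$ is
$$P_\theta(dx)=\frac{e^{-[\theta,x]}}{Z_d(|\theta|)}\,\mu(dx),\qquad Z_d(t)=2(2\pi/t)^{\nu}K_\nu(t),\qquad \nu=\frac{d-1}2,$$
where $\mu$ is the invariant measure on $\mathbb L^d$ and $K_\nu$ is the modified Bessel function of the second kind. Its center is $\theta/|\theta|$ and its concentration is $|\theta|$.

Nielsen and Okamura [10] expressed the $f$-divergences of this family by three canonical terms, and observed that they are symmetric on each leaf $\{|\theta|=t\}$. They also identified the case $d=2$ with the Poincaré distributions of Tojo and Yoshino [11]. Their arguments use isometries of $\mathbb L^d$, which move a distribution within its leaf. We ask: *can any processing of the data, independent of $\theta$, move the distribution to another leaf, and how many observations does this take?* The basic example is the *tempering* $P_\theta\mapsto P_{\beta\theta}$, which raises the density to the power $\beta$.

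The Euclidean analogue is easy. For a normal sample with unknown mean and covariance, $\bar X+c(X_1-X_2)$ with $2c^2=1/\beta-1/n$ has the tempered law whenever $n\ge\max(2,\beta)$, in every dimension.

The following lines of work are the closest to our question.

- The comparison of experiments by Markov kernels is due to Blackwell [2]. It is known to be stronger in general than the pairwise comparison detected by $f$-divergences [12]. For exponential families it reduces to a convolution criterion, which goes back to Ehm and Müller [4] and also underlies data thinning [3]. We use this criterion. The difficulty lies in deciding when it holds.
- Yan et al. [14] temper an arbitrary unknown discrete distribution exactly, with an integer exponent and a random number of observations. Axelrod et al. [1] study the approximate enlargement of samples from exponential families. Our problem is exact and has a fixed sample size.
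- Deterministic maps preserving the Cauchy, normal and Wishart families were characterized in [8, 9].

To our knowledge, neither tempering nor the classification of kernels has been studied for the hyperboloid family.

### 1.2 Contributions and paper outline

For $\beta\ne1$, we obtain the following least sample sizes (Theorems 2 and 3).

| | $P_{\beta\theta}$ can be simulated from $P_\theta^{\otimes n}$ | all $f$-divergence inequalities hold |
|---|---|---|
| $d=2$ | $\max(2,\lceil\beta\rceil)$ | $\lceil\beta\rceil$ |
| $d\ge3$ | $\max(3,\lceil\beta\rceil)$ | $\max(2,\lceil\beta\rceil)$ |

In §2, we recall the criterion and give an explicit sampler for $d=2$. In §3, we prove three positivity properties of $Z_d$. In §4, we deduce the table, treat several outputs (Theorem 1), and show that tempering is the only possible change of concentration. In §5, we classify all kernels acting on one observation, allowing a change of dimension (Theorem 4). We conclude in §6.

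## 2 Markov kernels between exponential families

### 2.1 A Laplace transform criterion

In this subsection, we reduce the existence of a kernel to a property of the normalizers.

Let $U$ be an open convex subset of a Euclidean space. A *Laplace transform on $U$* is a finite function $\theta\mapsto\int e^{-\langle\theta,v\rangle}\rho(dv)$ on $U$, where $\rho$ is a nonzero positive measure. These functions are stable under positive mixtures and pointwise limits, provided that the result is finite and positive. For limits, this is the continuity theorem for moment generating functions.

**Lemma 1.** *Let $P_\theta(dx)=e^{-\langle\theta,S(x)\rangle}\pi(dx)/A(\theta)$ and $Q_\theta(dy)=p_\theta(y)\pi'(dy)$, $\theta\in U$, be probability measures on standard Borel spaces, with $p_\theta(y)$ positive and continuous in $\theta$.*

*(i) If a Markov kernel $M$ satisfies $P_\theta M=Q_\theta$ for all $\theta\in U$, then for almost every $y$ there is a measure $\pi_y$ such that*
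$$A(\theta)p_\theta(y)=\int e^{-\langle\theta,S(x)\rangle}\pi_y(dx)\quad\text{for all }\theta\in U.$$

*(ii) If $p_\theta(y)=e^{-\langle\theta,T(y)\rangle}/B(\theta)$, then such a kernel exists if and only if $A/B$ is a Laplace transform on $U$.*

*Proof.* (i) Fix $\theta^*\in U$ and disintegrate $P_{\theta^*}(dx)M(x,dy)=Q_{\theta^*}(dy)M^*(y,dx)$. For almost every $y$,
$$\frac{p_\theta(y)}{p_{\theta^*}(y)}=\int\frac{dP_\theta}{dP_{\theta^*}}(x)\,M^*(y,dx)$$
holds for all $\theta$ in a countable dense set. This is the asserted formula on that set. By convexity, the integral in the formula is finite and continuous on $U$, so the formula extends to $U$.

(ii) Necessity follows from (i) by fixing one $y$. Conversely, let $A/B$ be the transform of $\rho$. Take $Y\sim Q_\theta$ and an independent $W$ with law proportional to $e^{-\langle\theta,v\rangle}\rho(dv)$. Then $T(Y)+W$ is sufficient for $\theta$, and it has the law of $S$ under $P_\theta$. Let $M(x,\cdot)$ be the conditional law of $Y$ given $T(Y)+W=S(x)$. ∎

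Let $\mathcal C_d$ be the class of functions $G$ on $(0,\infty)$ such that $G(|\theta|)$ is a Laplace transform on $\Theta_d$. It is invariant under dilations and contains $Z=Z_d$.

For integers $n,m\ge1$ and $\beta>0$, we call $(n,m,\beta)$ *attainable* if some kernel $M$ satisfies $P_\theta^{\otimes n}M=P_{\beta\theta}^{\otimes m}$ for all $\theta\in\Theta_d$. By Lemma 1,
$$(n,m,\beta)\text{ is attainable}\iff G_{n,m,\beta}(t):=\frac{Z(t)^n}{Z(\beta t)^m}\in\mathcal C_d. \tag{1}$$

### 2.2 The Poincaré distributions

In this subsection, we make the kernel explicit for $d=2$, where the distribution theory of sums is elementary [7].

**Example 1.** Let $0<\beta<2$. Since $Z_2(t)=2\pi e^{-t}/t$, we have
$$Z_2(t)^2=\beta(2-\beta)\,Z_2(\beta t)\,Z_2((2-\beta)t).$$
Hence the sum $S$ of two independent observations from $P_\theta$ has the law of $\beta Y+(2-\beta)Y'$, where $Y\sim P_{\beta\theta}$ and $Y'\sim P_{(2-\beta)\theta}$ are independent. The pair $(S,Y)$ has a density depending only on $S$ with respect to a Lorentz-invariant measure, and $|S-\beta Y|=2-\beta$. Therefore a point drawn uniformly from the hyperbolic circle
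$$\Big\{y\in\mathbb L^2:\ [S,y]=\frac{|S|^2+4\beta-4}{2\beta}\Big\}$$
has exactly the law $P_{\beta\theta}$. By the correspondence in [10, §3.3], this also tempers the Poincaré distributions.

## 3 Positivity properties of the normalizer

Put $\gamma=d/2-1$ and $q=\gamma(\gamma+1)$, so that $q>0$ exactly when $d\ge3$. Define $E$ and $k$ by
$$E(z)=\sqrt{2z/\pi}\,K_\nu(z)=e^{-z}k(z),\qquad\text{so that}\qquad Z(t)=(2\pi/t)^{d/2}E(t).$$

We use the following classical facts [13, §§3.71, 7.23, 15.7]. The function $E$ solves $E''=(1+q/z^2)E$ and has no zeros with $\operatorname{Re}z\ge0$. In this half-plane, $z^\gamma k(z)$ has a positive limit at $0$, and
$$k(z)=1+\frac q{2z}+O(|z|^{-2}),\qquad z\to\infty. \tag{2}$$
This expansion may be differentiated. In particular, $Z(t)\sim ct^{1-d}$ as $t\to0$. The function
$$b(z):=\frac{d}{dz}\log\big(z^\gamma k(z)\big)=1-\frac{K_{\nu-1}(z)}{K_\nu(z)}$$
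is continuous on the closed half-plane, and $b(z)=\gamma/z+O(|z|^{-2})$ at infinity.

We abbreviate "completely monotone on $(0,\infty)$" to CM. By Bernstein's theorem, the CM functions are the positive mixtures of the functions $e^{-at}$, $a\ge0$. Products and exponentials of CM functions are CM.

**Lemma 2.** *The function $\operatorname{Re}b(i\omega)$ is nonincreasing for $\omega>0$. Moreover, $\operatorname{Im}b\le0$ in the closed first quadrant.*

*Proof.* For $d=2$ we have $b=0$, so let $d\ge3$. The function $y(\omega)=E(i\omega)$ solves the real equation $y''=(q/\omega^2-1)y$. Hence $\operatorname{Im}(\bar yy')$ is constant, and it equals $-1$ by (2). It follows that
$$\operatorname{Re}b(i\omega)=1-|y|^{-2},\qquad \operatorname{Im}b(i\omega)=-\frac d{d\omega}\log(\omega^\gamma|y|).$$
We have $|y|^2=\frac{\pi\omega}2\big(J_\nu(\omega)^2+Y_\nu(\omega)^2\big)$. Nicholson's formula [13, §13.73] therefore gives
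$$|y(\omega)|^2=\frac4\pi\int_0^\infty K_0(2r)\,\frac{\cosh((d-1)u)}{\cosh u}\,dr,\qquad \sinh u=\frac r\omega.$$
The fraction increases with $u$, so $|y|$ decreases with $\omega$. This proves the first claim.

After multiplication by $\omega^{2\gamma}=(r/\sinh u)^{d-2}$, the logarithmic derivative of the fraction with respect to $u$ is
$$(d-1)\tanh((d-1)u)-\tanh u-(d-2)\coth u.$$
This is negative, because $\tanh u+\coth u\ge2$ and $\coth u\ge1$. Hence $\omega^\gamma|y|$ increases, and $\operatorname{Im}b(i\omega)\le0$. Since $b$ is real on the positive axis, the maximum principle gives the second claim. ∎

### 3.1 Quotients

In this subsection, we prove the property needed for $\beta>1$. The representation of $b$ in the proof is a form of the formula of Grosswald [5] and Ismail [6].

**Proposition 1.** *The function $k$ is CM. If $\beta\ge1$ and $n\ge m\beta$, then $k(t)^n/k(\beta t)^m$ is CM.*

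*Proof.* By Lemma 2, $\operatorname{Re}b(i\omega)=\frac\pi2\sigma((\omega,\infty))$ for a positive measure $\sigma$ on $(0,\infty)$. The Poisson formula gives
$$b(t)=\frac2\pi\int_0^\infty\frac{t\operatorname{Re}b(i\omega)}{t^2+\omega^2}\,d\omega=\int\arctan(\omega/t)\,\sigma(d\omega).$$
Since $tb(t)\to\gamma$, monotone convergence yields $\int\omega\,\sigma(d\omega)=\gamma$. Therefore
$$-\frac{k'(t)}{k(t)}=\frac\gamma t-b(t)=\int_0^\infty e^{-tx}\frac{V(x)}x\,dx,\qquad V(x):=\int(\omega x-\sin\omega x)\,\sigma(d\omega).$$
The function $V$ is nonnegative and nondecreasing. As $k(\infty)=1$, we obtain $\log k(t)=\int_0^\infty e^{-tx}V(x)x^{-2}dx$ and
$$n\log k(t)-m\log k(\beta t)=\int_0^\infty e^{-tx}\,\frac{nV(x)-m\beta V(x/\beta)}{x^2}\,dx.$$
Both integrands are nonnegative, and the assertions follow by exponentiation. ∎

### 3.2 Reciprocals

In this subsection, we prove the property needed for $\beta<1$. We invert a Laplace transform along a path of steepest descent.

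**Proposition 2.** *For every integer $m\ge1$, the function $H(t)=t^{-1/2}\big(t^\gamma k(t)\big)^{-m}$ is CM.*

*Proof.* By (2), $H(z)$ is the sum of $z^{-1/2-m\gamma}$ and a remainder which is $O(|z|^{-3/2})$ at infinity. The Laplace inversion formula applies to both terms. Thus $H(t)=\int_0^\infty e^{-tx}h(x)\,dx$, where
$$\pi h(x)=\operatorname{Im}\int_1^{1+i\infty}e^{\varphi(z)}\,dz,\qquad \varphi(z)=xz+\log H(z).$$
The integral is improper, and $\varphi$ is real on the positive axis. We fix $x>0$ and show that $h(x)>0$.

Step 1. We have $\varphi'(z)=x-\frac1{2z}-mb(z)$. By Lemma 2,
$$\operatorname{Im}\varphi'(z)>0\qquad\text{for }\operatorname{Re}z\ge0,\ \operatorname{Im}z>0. \tag{3}$$
Write $\varphi(i\omega)=\log R(\omega)+i\psi(\omega)$. Lemma 2 also shows that $\sqrt\omega R(\omega)$ is nonincreasing and that $\psi$ is convex. Moreover, $\psi(0+)=-\pi/4$ and $\psi'(\infty)=x$. Hence there are unique $\omega_0<\omega_1$ with $\psi(\omega_0)=0$ and $\psi(\omega_1)=\pi$. By convexity,
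$$\psi'(\omega_1)\ge\frac\pi{\omega_1-\omega_0}\ge\frac\pi{4\omega_0},\qquad\text{and so}\qquad\omega_1\le5\omega_0. \tag{4}$$

Step 2. Let $0<\omega\le\omega_0$. By (3), the function $s\mapsto\operatorname{Im}\varphi(s+i\omega)$ increases strictly on $[0,\infty)$, from $\psi(\omega)\le0$ to $x\omega>0$. It has a unique zero $s(\omega)$, which is smooth in $\omega$, and $s(\omega_0)=0$. On the positive axis, $\varphi'$ is negative near $0$ and positive near $\infty$. Hence $s(\omega)$ stays in a compact subset of $(0,\infty)$ as $\omega\to0$.

The function $\varphi$ is real on the curve $z(\omega)=s(\omega)+i\omega$, so
$$1=\operatorname{Im}z'(\omega)=\frac{d\varphi(z(\omega))}{d\omega}\operatorname{Im}\frac1{\varphi'(z(\omega))}.$$
By (3), $\varphi$ decreases along the curve. In particular, $e^{\varphi(z(\omega))}\ge R(\omega_0)$.

Step 3. Deform the path of integration so that it follows the real axis from $1$ to $s(\epsilon)$, a vertical segment to $z(\epsilon)$, the curve to $i\omega_0$, and then the imaginary axis. This is allowed because $H$ tends to $0$ at infinity. The first piece is real and the second is $O(\epsilon)$. Therefore
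$$\pi h(x)=\int_0^{\omega_0}e^{\varphi(z(\omega))}\,d\omega+\int_{\omega_0}^\infty R\cos\psi\,d\omega.$$
The first integral is at least $\omega_0R(\omega_0)$. On $[\omega_0,\infty)$, the function $w=R/\psi'$ decreases to $0$. Also $\sin\psi\ge0$ on $[\omega_0,\omega_1]$. By integration by parts and (4), the second integral equals
$$\int_{\omega_0}^\infty\sin\psi\,(-dw)\ge-w(\omega_1)\ge-R(\omega_0)\sqrt{\frac{\omega_0}{\omega_1}}\,\frac{\omega_1-\omega_0}\pi\ge-\frac4{\pi\sqrt5}\,\omega_0R(\omega_0).$$
Since $4<\pi\sqrt5$, we conclude that $h(x)>0$. ∎

### 3.3 From the half-line to the cone

In this subsection, we show that one extra factor $Z$, which corresponds to one extra observation, turns a CM function into a member of $\mathcal C_d$. The proof uses the classical Riemann function of the Euler–Poisson–Darboux equation.

**Proposition 3.** *If $\Psi\not\equiv0$ is CM, then $\Psi(t)Z(t)$ and $t^{1-d}\Psi(t)$ belong to $\mathcal C_d$.*

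*Proof.* Let $\Lambda$ be the Legendre function of the first kind of degree $\gamma$. It is smooth on $[1,\infty)$ and satisfies
$$\big((\zeta^2-1)\Lambda'\big)'=q\Lambda,\qquad\Lambda(1)=1.$$
This equation shows that $\Lambda'\ge0$. The function $\Lambda$ and its derivatives grow at most polynomially.

For $a\ge0$ and $r\ge1+a$, put $\zeta=(r^2+1-a^2)/(2r)\in[1,r]$ and $w(a,r)=\Lambda(\zeta)$. We compute
$$\zeta_r^2-\zeta_a^2=\frac{\zeta^2-1}{r^2},\qquad\zeta_{rr}-\zeta_{aa}=\frac{2\zeta}{r^2}.$$
Hence $w_{aa}=w_{rr}-qw/r^2$. On the line $r=1+a$, we have $w=1$ and thus $w_a+w_r=0$.

Fix $t>0$ and let $y(r)=E(rt)$, so that $y''-qy/r^2=t^2y$. Define $I(a)=\int_{1+a}^\infty wy\,dr$. Differentiating twice and integrating by parts twice, we find
$$I''(a)=\big(-y'-w_ay-w_ry+wy'\big)\Big|_{r=1+a}+\int_{1+a}^\infty w\Big(y''-\frac q{r^2}y\Big)dr=t^2I(a).$$
Moreover, $I(\infty)=0$, and $I'(0)=-E(t)$ because $w_a(0,r)=0$. Thus $-I'(a)=e^{-at}E(t)$, that is,
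$$e^{-at}E(t)=E((1+a)t)+a\int_{1+a}^\infty\Lambda'(\zeta)E(rt)\,\frac{dr}r.$$
So $e^{-at}Z(t)$ is a positive mixture of the functions $Z(rt)$. The same then holds for $\Psi Z$, which proves the first claim.

By dilation, $\epsilon^{d-1}\Psi(t)Z(\epsilon t)\in\mathcal C_d$ for every $\epsilon>0$. Letting $\epsilon\to0$ gives the second claim. ∎

## 4 Tempering the hyperboloid distributions

### 4.1 Attainable sample sizes

In this subsection, we apply the criterion (1) to
$$G_{n,m,\beta}(t)=C\,t^{-(n-m)d/2}\,e^{-(n-m\beta)t}\,\frac{k(t)^n}{k(\beta t)^m}. \tag{5}$$
Here and below, $C$ denotes a positive constant.

**Corollary 1.** *(i) If $n\ge m\beta$, and either $d=2$ or $\beta\ge1$, then $t^{(n-m)d/2}G_{n,m,\beta}(t)$ is CM.*

*(ii) If $\beta\le1$ and $nd>2m(d-1)$, then $G_{n,m,\beta}$ is CM.*

*Proof.* (i) For $d=2$ we have $k=1$. For $\beta\ge1$, use Proposition 1.

(ii) The assumption implies $n>m$ and $nd-2m(d-1)-1\ge0$. With $H$ as in Proposition 2,
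$$G_{n,m,\beta}(t)=C\,t^{-(nd-2m(d-1)-1)/2}\,e^{-(n-m\beta)t}\,k(t)^n\,H(\beta t),$$
and every factor is CM. ∎

The obstructions come from the wave operator $\Box=\partial_0^2-\sum_{i\ge1}\partial_i^2$ on the parameter space.

**Lemma 3.** *Let $G\in\mathcal C_d$. Assume that, as $t\to\infty$,*
$$N(t):=t^{d/2}G(t)=Ct^{-\eta}e^{-rt}\big(1+\alpha/t+O(t^{-2})\big),$$
*and that this expansion may be differentiated twice. Then $G$ is nonincreasing, $r\ge0$ and $r\eta\ge0$. If $\eta=0$, then $2r\alpha\ge q$.*

*Proof.* Write $G(|\theta|)=\int e^{-[\theta,v]}\rho(dv)$. Taking $\theta=t\xi$ and $t\to\infty$, we see that $[\xi,v]\ge r$ for all $\xi\in\mathbb L^d$ and $v\in\operatorname{supp}\rho$. The infimum of $[\xi,v]$ over $\xi$ is $|v|$ if $v\in\overline\Theta_d$, and $-\infty$ otherwise. So $\rho$ is carried by $\overline\Theta_d$. Hence $G$ is nonincreasing, $r\ge0$, and $[v,v]\ge r^2$ on the support.

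It follows that $\Box\,G(|\theta|)\ge r^2G(|\theta|)$. This reads $G''+(d/t)G'\ge r^2G$, or equivalently $N''/N\ge r^2+q/t^2$. Now compare with
$$\frac{N''}N=r^2+\frac{2r\eta}t+\frac{\eta^2+\eta+2r\alpha}{t^2}+O(t^{-3}).\qquad∎$$

**Theorem 1 (Several outputs).** *Let $\beta\ne1$.*

*(i) For $d=2$, the triplet $(n,m,\beta)$ is attainable if and only if $n\ge m\beta$ and $n\ge m+1$.*

*(ii) For $d\ge3$, the conditions $n\ge m\beta$ and $n\ge m+2$ are necessary. They are sufficient if $\beta>1$.*

*(iii) If $(n-1)d>2m(d-1)$, then $(n,m,\beta)$ is attainable for every $\beta<1$. If $(n-1)d<2m(d-1)$, then it is unattainable for all sufficiently small $\beta$.*

*Proof.* We begin with necessity. By (2) and (5), Lemma 3 applies to an attainable triplet with
$$r=n-m\beta,\qquad\eta=(n-m-1)\frac d2,\qquad\alpha=\frac q2\Big(n-\frac m\beta\Big).$$
Thus $n\ge m\beta$. The function $G_{n,m,\beta}$ is nonincreasing and behaves like $Ct^{-(n-m)(d-1)}$ at $0$, so $n\ge m$. If $n=m$, then $\eta<0$ forces $r=0$, that is, $\beta=1$. If $n=m+1$ and $d\ge3$, then $\eta=0$ and $q>0$, so that
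$$1\le(n-m\beta)\Big(n-\frac m\beta\Big)=1-nm\,\frac{(\beta-1)^2}\beta.$$
Again $\beta=1$. This proves necessity in (i) and (ii).

Under the conditions claimed to be sufficient in (i) and (ii), we have $(n-m)d/2\ge d-1$. By Corollary 1(i), $t^{d-1}G_{n,m,\beta}(t)$ is CM. Proposition 3 then gives $G_{n,m,\beta}\in\mathcal C_d$.

For the first part of (iii), write $G_{n,m,\beta}=Z\,G_{n-1,m,\beta}$, and apply Corollary 1(ii) and Proposition 3. For the second part, suppose that attainability holds along a sequence $\beta\to0$. After normalization, the limit $t^{m(d-1)}Z(t)^n$ belongs to $\mathcal C_d$. Lemma 3 applies to it with $r=n$ and $\eta=(n-1)d/2-m(d-1)$, and gives $\eta\ge0$. ∎

### 4.2 Arbitrary changes of concentration

In this subsection, we allow the new concentration to be any function of $\theta$. We write $\nabla$ for the Minkowski gradient, defined by $[\nabla h,v]=\partial_vh$. A vector $\ell$ is *future null* if $[\ell,\ell]=0$ and $\ell_0>0$.

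**Lemma 4.** *Let $d'\ge2$, and let $\Phi:\Theta_d\to\Theta_{d'}$ satisfy $P_\theta^{\otimes n}M=P_{\Phi(\theta)}$ for a kernel $M$ and all $\theta$. Put*
$$h_y(\theta)=[\Phi(\theta),y],\qquad u(\theta)=n\log Z_d(|\theta|)-\log Z_{d'}(|\Phi(\theta)|).$$
*Then $\Phi$ and $u$ are real analytic. For every future null $\ell$, the function $h_\ell$ is concave and $\nabla h_\ell\in\overline\Theta_d$. If $n=1$, then $\Box e^{u-h_y}=e^{u-h_y}$ for every $y\in\mathbb L^{d'}$.*

*Proof.* Every subset of full measure of $\mathbb L^{d'}$ is dense, and so contains an affine basis of $\mathbb R^{d'+1}$. If $\theta_j\to\theta$, then $P_{\Phi(\theta_j)}\to P_{\Phi(\theta)}$ in total variation. Every subsequence therefore has a further subsequence along which the log-densities converge almost everywhere. These are affine in $y$, so $\Phi$ is continuous.

By Lemma 1(i), for almost every $y$, the function $e^{u-h_y}$ is the Laplace transform of a measure carried by the sums of $n$ points of $\mathbb L^d$. Hence $u-h_y$ is analytic, convex, and nonincreasing in the directions of $\overline\Theta_d$. For $n=1$, the identity $[x,x]=1$ gives the differential equation.

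Taking $y$ in an affine basis shows that $u$ and $\Phi$ are analytic. The other properties then extend to all $y\in\mathbb L^{d'}$ by continuity. Finally, divide $u-h_y$ by $y_0$ and let $y/y_0\to\ell/\ell_0$. ∎

**Theorem 2 (Changes of concentration).** *Let $g:\Theta_d\to(0,\infty)$ be any function which is not identically $1$. A Markov kernel $M$ with*
$$P_\theta^{\otimes n}M=P_{g(\theta)\theta}\quad\text{for all }\theta\in\Theta_d$$
*exists if and only if $g$ is a constant $\beta\le n$ and $n\ge\min(d,3)$.*

*Proof.* Suppose that $M$ exists, and apply Lemma 4 with $h_\ell=g(\theta)[\theta,\ell]$. For every future null $\ell$, we have $0\le\partial_\ell h_\ell=[\theta,\ell]\,\partial_\ell g$. Hence $\nabla g\in\overline\Theta_d$. The function $s\mapsto sg(s\theta)$ is positive and concave on $(0,\infty)$, so $g(s\theta)$ is nonincreasing in $s$. Thus $[\nabla g,\theta]\le0$, which forces $\nabla g=0$.

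For constant $g$, the assertion is Theorem 1 with $m=1$. Indeed, $n\ge3$ implies $(n-1)d>2(d-1)$. ∎

### 4.3 Statistical $f$-divergences under tempering

In this subsection, we determine how much of Theorem 2 is detected by the divergences $D_f[P:Q]=\int f(dQ/dP)\,dP$, where $f$ is convex and $f(1)=0$.

**Theorem 3 (Data processing inequalities).** *Let $\beta\ne1$. The inequality*
$$D_f[P_{\beta\theta}:P_{\beta\theta'}]\le D_f[P_\theta^{\otimes n}:P_{\theta'}^{\otimes n}] \tag{6}$$
*holds for all $f$ and all $\theta,\theta'\in\Theta_d$ if and only if $\beta\le n$ and $n\ge\min(d,3)-1$.*

*Proof.* Assume the conditions on $n$. By Corollary 1, $G=G_{n,1,\beta}$ is CM. Put $v=\theta'-\theta$, $U=\{s:\theta+sv\in\Theta_d\}$ and $Q(s)=|\theta+sv|^2$. We claim that $e^{-a\sqrt Q}$ is a Laplace transform on $U$ for every $a\ge0$.

First let $[v,v]\le0$. Since $e^{-a\sqrt x}$ is CM, $e^{-a\sqrt Q}$ is a positive mixture of the functions $e^{-cQ(s)}$, $c\ge0$. Each of these is the transform of a multiple of a Gaussian or Dirac measure.

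Next let $[v,v]>0$. After an affine change of $s$, we have $U=(c,\infty)$ and $Q=s^2-c^2$ with $c\ge0$. Now $s-\sqrt{s^2-c^2}$ is a power series in $1/s$ with nonnegative coefficients. So $e^{-a\sqrt Q}=e^{-as}\sum_{j\ge0}c_js^{-j}$ with $c_j\ge0$, and the claim follows.

By the claim, $G(\sqrt Q)$ is a Laplace transform on $U$. Lemma 1(ii) provides a kernel sending $P_{\theta+sv}^{\otimes n}$ to $P_{\beta(\theta+sv)}$ for all $s\in U$. The data processing inequality for $s=0,1$ gives (6).

Conversely, consider the Hellinger affinity
$$\mathcal A(\theta,\theta')=\int\sqrt{dP_\theta\,dP_{\theta'}}=\frac{Z(|\theta+\theta'|/2)}{\sqrt{Z(|\theta|)Z(|\theta'|)}}.$$
For the squared Hellinger divergence, (6) says that $\mathcal A(\beta\theta,\beta\theta')\ge\mathcal A(\theta,\theta')^n$. For distinct $\xi,\xi'\in\mathbb L^d$, we have $\log\mathcal A(t\xi,t\xi')\sim-ct$ as $t\to\infty$, with $c>0$. Hence $\beta\le n$.

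If $n=1$, then $\beta<1$, and $F(t)=\mathcal A(t\xi,3t\xi)$ satisfies $F(\beta t)\ge F(t)$. By iteration,
$$(\sqrt3/2)^{d-1}=F(0+)\ge F(\infty)=(\sqrt3/2)^{d/2}.$$
This forces $d=2$. ∎

**Remark 1.** For $\beta<1$, tempering does not increase any $f$-divergence between any two Poincaré distributions. Nevertheless, by Theorem 2, no Markov kernel performs it on one observation.

## 5 Rigidity of a single observation

In this section, we drop the requirement that the center be preserved.

**Theorem 4 (Kernels preserving the hyperboloid family).** *Let $d,d'\ge2$. Let $M$ be a Markov kernel from $\mathbb L^d$ to $\mathbb L^{d'}$ such that $P_\theta M$ is a hyperboloid distribution for every $\theta\in\Theta_d$. Then one of the following holds.*

*(i) There is $\vartheta\in\Theta_{d'}$ with $M(x,\cdot)=P_\vartheta$ for almost every $x$.*

*(ii) We have $d'=d$, and there is an isometry $A$ of $\mathbb L^d$ with $M(x,\cdot)=\delta_{Ax}$ for almost every $x$.*

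*Proof.* Write $P_\theta M=P_{\Phi(\theta)}$. By uniqueness of Laplace transforms, $\Phi$ determines $M(x,\cdot)$ for almost every $x$. It therefore suffices to show that a nonconstant $\Phi$ is a Lorentz transformation.

Step 1. By Lemma 4, the quadratic polynomial in $y$
$$[\nabla h_y,\nabla h_y]-\big(\Box h_y+2[\nabla u,\nabla h_y]\big)+\big(\Box u+[\nabla u,\nabla u]-1\big)$$
vanishes on $\mathbb L^{d'}$. So it equals $\lambda(\theta)([y,y]-1)$ for some function $\lambda$. For all $y,z\in\mathbb R^{d'+1}$, this gives
$$[\nabla h_y,\nabla h_z]=\lambda[y,z],\qquad\Box h_y=-2[\nabla u,\nabla h_y],\qquad\lambda=1-\Box u-[\nabla u,\nabla u]. \tag{7}$$

Step 2. Fix $\theta$ with $D\Phi(\theta)\ne0$. Choose a future null $\ell$ such that $h=h_\ell$ has $v:=\nabla h(\theta)\ne0$. By (7) and Lemma 4, $v$ is future null. The point $\theta_s=\theta+sv$ lies in $\Theta_d$ exactly when $s>-s_0$, where $s_0=|\theta|^2/(2[\theta,v])$. Put
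$$t=|\theta_s|=\sqrt{2[\theta,v](s+s_0)},\qquad\tau=|\Phi(\theta_s)|.$$

Let $B$ be the derivative of the vector field $\nabla h$. It is self-adjoint for $[\cdot,\cdot]$. Differentiating $[\nabla h,\nabla h]=0$ gives $B\nabla h=0$. So $\nabla h$ is constant along its integral curves, and $\nabla h(\theta_s)=v$ for all $s>-s_0$. Differentiating once more gives $dB/ds=-B^2$ along this half-line.

The operator $B$ annihilates $v$ and has range in $v^\perp$. It thus induces a symmetric operator $\bar B$, with the same trace $\Box h$, on the negative definite space $v^\perp/\mathbb Rv$. Let $\kappa_1,\dots,\kappa_j$ be the nonzero eigenvalues of $\bar B$ at $s=0$. The equation $d\bar B/ds=-\bar B^2$ shows that the eigenvectors stay fixed and that these eigenvalues become $\kappa_i/(1+s\kappa_i)$. They are finite for all $s>-s_0$, so $0<\kappa_i\le1/s_0$. By (7), $du/ds=-\Box h/2$, and integration yields
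$$\frac{Z_d(t)}{Z_{d'}(\tau)}=C\prod_{i=1}^j(1+s\kappa_i)^{-1/2}. \tag{8}$$

Step 3. Since $d'\ge2$, there is $z$ with $[z,\ell]=0$ and $[z,z]=-1$. Put $w=\nabla h_z$. By (7), $[w,\nabla h]=0$ identically. Taking the gradient gives $dw/ds=-Bw$. Solving this equation in an orthonormal eigenbasis of $\bar B$, we obtain
$$\lambda(\theta_s)=-[w,w]=c_0+\sum_{i=1}^j\frac{c_i}{(1+s\kappa_i)^2},\qquad c_0,\dots,c_j\ge0.$$
The first identity in (7) also gives $d\Phi(\theta_s)/ds=\lambda\ell$. Since $h$ is constant and positive on the half-line, $d\tau^2/ds=2\lambda h(\theta)$. Put $\alpha=c_0h(\theta)/[\theta,v]$. Then $\tau^2-\alpha t^2$ is nondecreasing in $s$ and bounded above. Letting $t\to0$ shows that it is nonnegative.

Step 4. We compare the two sides of (8) at both ends of the half-line. As $t\to\infty$, the right side is of order $t^{-j}$. If $\alpha=0$, then $\tau$ is bounded and the left side decays exponentially, which is impossible. So $\tau=\sqrt\alpha\,t+O(1/t)$, and the left side is of order $t^{(d'-d)/2}e^{(\sqrt\alpha-1)t}$. Hence $\alpha=1$ and $d-d'=2j$. In particular, $\tau\ge t$.

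As $t\to0$, the right side is $O(t^{-j})$, because $1+s\kappa_i\ge\kappa_i(s+s_0)$. The left side is at least $Z_d(t)/Z_{d'}(t)$, which is of order $t^{-2j}$. Therefore $j=0$ and $d'=d$. Now both $\tau^2-t^2$ and $Z_d(t)/Z_d(\tau)$ are constant. Since $Z_d(0+)=\infty$, we get $\tau=t$.

Step 5. We have shown that $|\Phi(\theta)|=|\theta|$ on a nonempty open set, and hence everywhere by analyticity. Thus $u=0$, and (7) gives $\lambda=1$. So $\Phi$ is a local isometry of the flat Minkowski metric, which means that $\Phi(\theta)=A\theta+c$ with a Lorentz matrix $A$. The identity $|\Phi(\theta)|=|\theta|$ forces $c=0$. As $A$ maps $\Theta_d$ into itself, it restricts to an isometry of $\mathbb L^d$. ∎

## 6 Conclusion

We have shown that a single hyperboloid observation admits no processing within the family other than isometries and constant kernels (§5). With more observations, the only possible changes of concentration are the temperings with $\beta\le n$. They require two observations in the hyperbolic plane and three in every higher dimension (§4.2), whereas the $f$-divergence inequalities require only one and two (§4.3).

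For several outputs, Theorem 1 is complete when $d=2$ or $\beta>1$, and it determines to within one the least $n$ which works for all $\beta<1$. We have not determined the least $n$ for a fixed $\beta<1$ when $d\ge3$ and $m\ge2$.
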